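\documentclass[aip,cha,amsmath,amssymb,preprint]{revtex4-1}

\usepackage[T1]{fontenc}
\usepackage{amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]

\newcommand{\one}{\mathbf{1}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{A Single Wandering Resource Unit Adaptively Synchronizes
Hindmarsh--Rose Networks with Connected Undirected Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study Hindmarsh--Rose oscillators on a connected undirected graph whose feedback gains grow by \(\dot d_i=\delta_ip_i(t)\eta_i^2e^{\mu t}\), where \(\eta_i\) is the local voltage disagreement and \(p_i\) is the local share of a transported resource. Li, He, Bi, and Zhang proved synchronization after replacing the resource by a constant, strictly positive field. We remove this approximation and allow the supply to vanish at all nodes but one at every instant. The network synchronizes almost surely if the conditional mean supply over windows of fixed length has a positive lower bound at every node, with at most one exception. This covers a single indivisible unit that walks, however slowly, on a connected undirected transport layer. For \(\mu>0\), a stationary ergodic supply with positive mean at those nodes also suffices. Two unsupplied nodes can prevent synchronization, but any unsupplied set is tolerated under a spectral condition on its Kron-reduced Laplacian. Suppose now that the slow recovery rate satisfies \(r<1\). Under the conditional-mean assumption, the error is \(O(e^{-\min\{\mu/2,r\}t})\), and the gains are bounded for all initial data if and only if \(\mu\le2r\). If \(\mu>2r\) and the supply stays away from zero, the total gain grows with exponent at most \((\mu-2r)/3\), and the voltage dispersion, averaged over unit time windows, decays with exponent at least \((\mu+r)/3\). Both exponents are attained on an open set of initial data.
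\end{abstract}

\maketitle

\begin{quotation}
When a scarce resource travels through a network, each oscillator can strengthen its feedback only while the resource is present. A disagreement that is small during these visits and large between them would escape correction. We show that, for Hindmarsh--Rose oscillators and sufficiently regular visits, disagreement cannot hide in this way indefinitely. We also determine how strongly the adaptation may be accelerated before a finite resource pool produces unbounded gains.
\end{quotation}

\section{Introduction}

Collective oscillations often depend on a resource that must be carried to the place where it is used. Multilayer models describe this by coupling an activity layer to a transport layer. They have been used for metabolic support of neural activity \cite{virkar} and for phase oscillators that interact with random walkers \cite{nicosia}. In such models the supply at a node varies in time, and it is zero most of the time when the carriers are few.

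A separate line of work lets each node raise its own coupling gain in response to local disagreement. It goes back to high-gain adaptive stabilization \cite{byrnes} and includes results for oscillator networks \cite{zhou}, linear agents \cite{liren}, incrementally output-feedback passive systems \cite{kim}, and systems with diagonal matrix gains \cite{sun}. An exponential factor in the update law has been used to obtain exponential convergence, recently for stochastic agents \cite{hou}. In these results the coefficient of the update law is bounded away from zero. Yu \textit{et al.} \cite{yu} adapt only some of the edges, but those edges form a fixed connected subgraph and adapt at all times.

The closest work is that of Li, He, Bi, and Zhang \cite{source}, who joined the two lines for Hindmarsh--Rose (HR) neurons \cite{hr}. Their gain update is weighted by a resource that follows a degree-biased Markov process. They assume that this process is irreducible, aperiodic, and much faster than the neurons, and they replace it by its stationary field \(p^*>0\). Their main theorem gives synchronization of the resulting system. Its proof yields the decay exponent \(\min\{1/4,r,\mu/2\}\), where \(r\) is the slow recovery rate and \(\mu>0\) is the exponent in the update law. The Lyapunov function divides by \(p_i^*\), so it is unavailable once a node can be empty. This leaves two questions. Does the network synchronize under the actual transport process, even if the resource is one slow walker? Do the gains remain finite?

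In this paper we answer both questions for the same feedback law on any connected undirected graph. Theorem~\ref{thm:main} proves synchronization when all nodes but one are supplied persistently, either in conditional mean or, for \(\mu>0\), in density. It needs no separation of time scales, no aperiodicity, and no pointwise positivity, and the transport may depend on the neuronal activity. It contains the theorem of Ref.~\onlinecite{source}, with its decay exponent, as the case of a constant supply. More nodes may be left unsupplied under a spectral condition, and Corollary~\ref{cor:iff} shows that some such condition is needed from two nodes on. For \(r<1\), Theorem~\ref{thm:threshold} shows that \(\mu=2r\) is the exact threshold for bounded gains. Beyond this threshold, and for a supply that stays away from zero, it raises the decay exponent of the window-averaged voltage dispersion from \(r\) to the optimal value \((\mu+r)/3\).

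The main difficulty is that a bounded gain controls the disagreement of its node only while that node is supplied. We show that, at late times, nodes with diverging gains can be eliminated and the remaining nodes follow an autonomous polynomial system. Analyticity then carries smallness from the supply times to the whole window. This step draws on the method of limiting equations \cite{artstein}, on Kron reduction \cite{dorfler}, and on the compactness and analyticity argument used for persistently excited linear systems \cite{chaillet}. The invariant box and the Laplacian-weighted energy come from Ref.~\onlinecite{source}. The use of the cubic term to obtain coupling thresholds that do not depend on the state is known for HR neurons \cite{steur,ding,plotnikov}.

Section~\ref{sec:model} sets up the network and the classes of supplies. Section~\ref{sec:main} proves the results on the resource, on synchronization, and on the gains. Section~\ref{sec:examples} applies them to specific transport models, and Section~\ref{sec:conclusion} lists what remains open.

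\section{Modeling and Preparatory Knowledge}\label{sec:model}

\subsection{Algebraic Graph Theory}

Throughout, \(G\) is a connected undirected graph on \(\cV=\{1,\dots,N\}\), \(N\ge2\), with degrees \(k_i\ge1\) and Laplacian \(L\). We write \(\|\cdot\|\) for the Euclidean norm, \(\lambda_2\) for the second smallest eigenvalue, and
\[
\|v\|_L^2=v^\top Lv=\sum_{\{i,j\}\text{ edge}}(v_i-v_j)^2 .
\]

Let \(U\subseteq\cV\) be nonempty and let \(S=\cV\setminus U\). The block \(L_{SS}\) is positive definite, and the Kron reduction of \(L\) onto \(U\) is
\[
L_U=L_{UU}-L_{US}L_{SS}^{-1}L_{SU},
\]
with \(L_{\cV}=L\). It is the Laplacian of a connected weighted graph on \(U\) \cite{dorfler}, so \(L_U\one=0\). We use two facts.

\begin{enumerate}[label=(\arabic*)]
\item \textbf{Elimination.} For every \(v\in\mathbb R^N\), block elimination gives
\begin{equation}\label{eq:kron}
(Lv)_U=L_Uv_U+L_{US}L_{SS}^{-1}(Lv)_S .
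\end{equation}

\item \textbf{Vectors harmonic off a set.} Suppose that \((Lv)_i=0\) for all \(i\notin Z\). If \(|Z|\le1\), then \(Lv=0\), because the entries of \(Lv\) sum to zero. If \(|Z|\ge2\), then \eqref{eq:kron} gives
\begin{equation}\label{eq:harmonic}
\|Lv\|^2=\|L_Zv_Z\|^2\ge\lambda_2(L_Z)\,v_Z^\top L_Zv_Z=\lambda_2(L_Z)\|v\|_L^2 .
\end{equation}
\end{enumerate}

\subsection{Model Description}

Neuron \(i\) has state \(X_i=[x_i,y_i,z_i]^\top\) and obeys
\begin{equation}\label{eq:net}
\dot X_i=F(X_i)+B\bigl[u_i-\sigma(Lx)_i\bigr],
\qquad
F(X_i)=
\begin{bmatrix}
y_i-ax_i^3+bx_i^2-z_i+I_{\rm ext}\\
c-d_0x_i^2-y_i\\
r[s_0(x_i+x_0)-z_i]
\end{bmatrix},
\end{equation}
where \(B=[1,0,0]^\top\), \(x=[x_1,\dots,x_N]^\top\), and \(u_i\) is the feedback. We always assume \(a,d_0,r,s_0>0\) and \(\sigma\ge0\). The other HR parameters are arbitrary real numbers.

Let \(\bar X\) be the mean of the \(X_i\), and let \(e\) be the stacked vector of the errors \(X_i-\bar X\). Its three blocks are \(e_x,e_y,e_z\in\mathbb R^N\).

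\begin{definition}
The network \emph{synchronizes} if \(e(t)\to0\) as \(t\to\infty\).
\end{definition}

\subsection{Time-Dependent Resource Allocation}

A \emph{supply} is a measurable function \(p:[0,\infty)\to[0,1]^N\). A random supply is assumed progressively measurable with respect to a filtration \((\cF_t)\). Initial data are deterministic.

Fix a set \(Z\subseteq\cV\), possibly empty, on which nothing will be assumed about the supply. An interval \(J\) is called \emph{\(\theta\)-supplied} if \(\int_Jp_i\,dt\ge\theta\) for every \(i\notin Z\). Given \(T>0\), write \(I_n=[nT,(n+1)T]\).

\begin{definition}\label{def:persistent}
A random supply is \emph{conditionally persistent off \(Z\)} if there are constants \(T_0,\theta_0>0\) such that, almost surely,
\begin{equation}\label{eq:cond}
\Ex\Bigl[\int_{nT_0}^{(n+1)T_0}p_i\,dt\Bigm|\cF_{nT_0}\Bigr]\ge\theta_0
\qquad(n\ge0,\ i\notin Z).
\end{equation}
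A supply is \emph{persistent in density off \(Z\)} if, for every \(\varepsilon>0\), there are \(T,\theta>0\) such that the set of \(n\) for which \(I_n\) is not \(\theta\)-supplied has upper density at most \(\varepsilon\).
\end{definition}

For a deterministic supply, \eqref{eq:cond} is the usual persistent excitation condition. For a random supply it permits arbitrarily long periods without resource. Persistence in density is a property of a single path.

Next let \(G_B\) be an undirected transport graph on \(\cV\), with adjacency matrix \([b_{ij}]\) and loops allowed. Let \(\Delta t_R>0\) be the duration of a transport step. A sequence \(p^{(n)}\in[0,1]^N\) defines the supply \(p(t)=p^{(n)}\) for \(n\Delta t_R\le t<(n+1)\Delta t_R\).

\begin{definition}\label{def:transport}
Such a supply is a \emph{transport process} on \(G_B\) if \(p^{(0)}\) is a fixed probability vector, the total resource in each component of \(G_B\) is conserved, and there is \(\pi_0\in(0,1]\) such that
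\begin{equation}\label{eq:transport}
\Ex\bigl[p_j^{(n+1)}\bigm|\cF_{n\Delta t_R}\bigr]\ge\pi_0\,p_i^{(n)}
\qquad\text{whenever }b_{ij}=1 .
\end{equation}
\end{definition}

The degree-biased transition probabilities of Ref.~\onlinecite{source} are
\begin{equation}\label{eq:bias}
\pi_{ij}=\frac{b_{ij}f_j}{\sum_lb_{il}f_l},\qquad f_j=k_j^\alpha ,
\end{equation}
where every node is assumed to have a neighbor or a loop in \(G_B\). The update \(p_j^{(n+1)}=\sum_i\pi_{ij}p_i^{(n)}\) is a transport process, and the choice \(p^{(0)}=p^*\) gives the frozen stationary field. The empirical distribution of any finite number of walkers moving by \eqref{eq:bias} is also a transport process. Both statements remain true if the preferences \(f_j\) depend on the current neuronal states and stay between fixed positive constants.

\section{Adaptive Synchronization under Intermittent Supply}\label{sec:main}

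We begin by checking that the natural resource models are persistent.

\begin{theorem}\label{thm:resource}
\begin{enumerate}[label=(\alph*)]
\item A transport process is conditionally persistent off the set \(Z\) of nodes whose component in \(G_B\) initially holds no resource.
\item If \((p^{(n)})\) is stationary and ergodic, then almost surely the supply is persistent in density off \(Z=\{i:\Ex p_i^{(0)}=0\}\).
\item If a supply is conditionally persistent off \(Z\), there are \(T,\theta,q>0\) such that the events \(\cA_n=\{I_n\text{ is }\theta\text{-supplied}\}\) satisfy \(\Prob(\cA_n\mid\cF_{nT})\ge q\) for all \(n\). Almost surely, infinitely many of them occur.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let the component of \(i\) hold the amount \(m>0\). If \(j\) is at distance \(l\le N-1\) from \(i\), iterating \eqref{eq:transport} gives \(\Ex[p_i^{(n+l)}\mid\cF_{n\Delta t_R}]\ge\pi_0^lp_j^{(n)}\). At step \(n\), some node of the component holds at least \(m/N\). Hence, with \(T_0=N\Delta t_R\), the left side of \eqref{eq:cond} is at least \(\Delta t_R\pi_0^Nm/N\).

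(b) For \(m\ge1\), call an index \(n\) bad if \(\sum_{l=n}^{n+m-1}p_i^{(l)}<1\) for some \(i\notin Z\). By the ergodic theorem, \(\sum_lp_i^{(l)}=\infty\) almost surely for \(i\notin Z\). We can therefore choose \(m\) so that the index \(0\) is bad with probability less than \(\varepsilon/2\). By the ergodic theorem again, the bad indices almost surely have density less than \(\varepsilon/2\). Take \(T=2m\Delta t_R\) and \(\theta=\Delta t_R\). If \(I_n\) is not \(\theta\)-supplied, then the \(m\) indices \(2mn,\dots,2mn+m-1\) are bad. Such \(n\) thus have upper density at most \(\varepsilon\). Apply this along a sequence \(\varepsilon\to0\).

(c) Put \(\theta=\theta_0/2\). The integral in \eqref{eq:cond} lies in \([0,T_0]\), so it is at least \(\theta\) with conditional probability at least \(\theta/T_0\). Take \(T=NT_0\) and assign the \(i\)-th subinterval of length \(T_0\) in \(I_n\) to node \(i\). Successive conditioning gives the bound with \(q=(\theta/T_0)^N\). The probability that \(l\) given consecutive events \(\cA_n\) all fail is at most \((1-q)^l\), which proves the last claim.
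\end{proof}

We use the feedback law of Ref.~\onlinecite{source}, with the instantaneous supply in place of the stationary field:
\begin{equation}\label{eq:law}
\eta_i=\frac{(Lx)_i}{k_i},\qquad
u_i=-d_i\eta_i,\qquad
\dot d_i=\delta_i\,p_i(t)\,\eta_i^2\,e^{\mu t}.
\end{equation}
Here \(\delta_i>0\), \(\mu\ge0\), and \(d_i(0)\ge0\). The gains are absolutely continuous and nondecreasing, and \(X\) is continuously differentiable. Since \(G\) is connected, \(\|\eta\|\), \(\|e_x\|\), and \(\|x\|_L\) are equivalent up to constant factors.

For a given solution, define
\begin{equation}\label{eq:defs}
\begin{gathered}
U=\{i:\textstyle\sup_td_i(t)<\infty\},\\
Q=\sum_{i\in\cV}(1+d_i)\eta_i^2,\qquad
H=\sum_{i\in U\setminus Z}\eta_i^2,\qquad
W=\sum_{i\in U}p_i\eta_i^2 .
\end{gathered}
\end{equation}
Integrating \eqref{eq:law} gives
\begin{equation}\label{eq:W}
\int_0^\infty e^{\mu t}W\,dt=\sum_{i\in U}\frac{d_i(\infty)-d_i(0)}{\delta_i}<\infty .
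\end{equation}
The energy estimate below requires a bound on \(H\), whereas \eqref{eq:W} only bounds \(W\). Most of the work consists in passing from one to the other. The next four lemmas concern one solution with one arbitrary supply path. The letter \(C\) denotes positive constants that may depend on this solution and path, but not on time.

\begin{lemma}\label{lem:bounded}
Every solution of \eqref{eq:net} and \eqref{eq:law} exists for all \(t\ge0\). The neuronal states stay in a compact set that depends only on \(X(0)\) and the HR parameters.
\end{lemma}

\begin{proof}
The argument of Ref.~\onlinecite{source} uses only \(d_i\ge0\), and we recall it. Consider the box
\[
|x_i|\le R,\qquad |y_i|\le d_0R^2+|c|+1,\qquad |z_i|\le s_0(R+|x_0|)+1 .
\]
The vector field points strictly inward on the \(y\)- and \(z\)-faces. Where \(x_i=\pm R\), we have \(\pm\eta_i\ge0\). Hence \(\pm\dot x_i\le-aR^3+O(R^2)<0\) for large \(R\), whatever the values of \(\sigma,d_i\ge0\). Choose such an \(R\) with \(X(0)\) inside the box. Then \(X\) never leaves it, and \(0\le\dot d_i\le4\delta_iR^2e^{\mu t}\) rules out escape in finite time.
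\end{proof}

For \(0\le\nu<1\), put
\begin{equation}\label{eq:Lambda}
\beta_\nu=\frac{d_0}{2(1-\nu)},\qquad
\Lambda(\nu)=\nu+\frac{(\beta_\nu+|b-\beta_\nu|)^2}{3a}.
\end{equation}

\begin{definition}\label{def:admissible}
A number \(\nu\) is \emph{admissible for \(Z\)} if \(0\le\nu\le r\), \(\nu<1\), and either \(|Z|\le1\) or \(\sigma\lambda_2(L_Z)>\Lambda(\nu)\).
\end{definition}

\begin{lemma}\label{lem:energy}
Let \(0\le\nu<1\) and \(\Lambda>\Lambda(\nu)\). There is \(\kappa>0\) such that
\[
V_1=\tfrac12\bigl(\|x\|_L^2+\kappa\|y\|_L^2\bigr),\qquad
V_2=\frac{\|z\|_L^2}{2rs_0}
\]
satisfy
\begin{align}
\dot V_1+2\nu V_1&\le\Lambda\|x\|_L^2-\sigma\|Lx\|^2-\sum_ik_id_i\eta_i^2-x^\top Lz,\label{eq:V1}\\
\dot V_2+2rV_2&=x^\top Lz.\label{eq:V2}
\end{align}
The function \(V=V_1+V_2\) is equivalent to \(\|e\|^2\). If \(\nu\) is admissible for \(Z\), then \(\Lambda\) and constants \(K,c_1>0\) can be chosen so that
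\begin{align}
V(t+s)+c_1\int_t^{t+s}Q&\le e^{Ks}V(t)&&\text{for all }t,s\ge0,\label{eq:growth}\\
\dot V+2\nu V+c_1Q&\le KH&&\text{for all large }t.\label{eq:decay}
\end{align}
\end{lemma}

\begin{proof}
Identity \eqref{eq:V2} follows from the \(z\)-equation and \(L\one=0\). For \eqref{eq:V1}, the coupling, the feedback, and the term \(-z_i\) contribute exactly the last three terms. The rest of \(\dot V_1+2\nu V_1\) is a sum over edges. On the edge \(\{i,j\}\), put \(u=x_i-x_j\), \(v=y_i-y_j\), and \(s=x_i+x_j\). Since \(x_i^2+x_ix_j+x_j^2\ge\frac34s^2\), this edge contributes at most
\[
\bigl(\nu-\tfrac34as^2+bs\bigr)u^2+(1-\kappa d_0s)uv-\kappa(1-\nu)v^2 .
\]
Take \(\kappa=3a(1-\nu)\vartheta/d_0^2\) with \(0<\vartheta<1\). The maximum over \(v\) is \(u^2\) times
\[
\nu+\frac{\beta_\nu^2}{3a\vartheta}+(b-\beta_\nu)s-\tfrac34a(1-\vartheta)s^2
\le\nu+\frac1{3a}\Bigl[\frac{\beta_\nu^2}{\vartheta}+\frac{(b-\beta_\nu)^2}{1-\vartheta}\Bigr].
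\]
The infimum of the right side over \(\vartheta\) is \(\Lambda(\nu)\). This proves \eqref{eq:V1}. The equivalence of \(V\) and \(\|e\|^2\) holds because \(G\) is connected.

Now let \(\nu\) be admissible. If \(|Z|\ge2\), choose \(\Lambda<\sigma\lambda_2(L_Z)\). By the second graph fact of Section~\ref{sec:model}, the form \(\sigma\|Lx\|^2-\Lambda\|x\|_L^2\) is positive at every nonzero \(x\perp\one\) with \(\sum_{i\notin Z}\eta_i^2=0\). Compactness of the unit sphere of \(\one^\perp\) then gives \(K_0>0\) and \(c_1\in(0,\frac12]\) with
\[
\sigma\|Lx\|^2-\Lambda\|x\|_L^2+K_0\sum_{i\notin Z}\eta_i^2\ge c_1\|\eta\|^2
\qquad\text{for all }x.
\]
Add \eqref{eq:V1} and \eqref{eq:V2}, and use \(\nu\le r\) and \(k_i\ge1\). The result is
\[
\dot V+2\nu V+c_1Q\le\sum_{i\notin Z}\bigl(K_0-\tfrac12d_i\bigr)\eta_i^2 .
\]
For a suitable \(K\ge K_0\), the right side is always at most \(KV\), and Gronwall's inequality gives \eqref{eq:growth}. It is at most \(KH\) once \(d_i\ge2K_0\) for all \(i\notin U\), which gives \eqref{eq:decay}.
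\end{proof}

Since \(\nu=0\) is admissible for the empty set, an estimate of the form \eqref{eq:growth} is always available. The next lemma recovers the hidden variables from the voltages.

\begin{lemma}\label{lem:recover}
Let \(r\ne1\) and \(\ell>0\). There is \(C\) such that, for all nodes \(i,j\) and every interval \(J\subset[0,\infty)\) of length \(\ell\),
\begin{equation}\label{eq:recover}
\max_J\|X_i-X_j\|+\|\dot X_i-\dot X_j\|_{L^2(J)}
\le C\bigl(1+\max_J(d_i+d_j)\bigr)\|\eta\|_{L^2(J)} .
\end{equation}
For \(r=1\), the same holds with each \(X_i\) replaced by \((x_i,y_i-z_i)\).
\end{lemma}

\begin{proof}
Shift \(J\) to \([0,\ell]\), write \(X_i-X_j=(u,v,w)\), and let \(\varrho\) be the right side of \eqref{eq:recover} without \(C\). Then \(\|u\|_{L^2}\le C\varrho\). By Lemma~\ref{lem:bounded} and variation of constants,
\[
v(s)=v(0)e^{-s}+O(\varrho),\qquad w(s)=w(0)e^{-rs}+O(\varrho),
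\]
uniformly on \([0,\ell]\). The voltage equations therefore give
\begin{equation}\label{eq:udot}
\dot u(s)=v(0)e^{-s}-w(0)e^{-rs}+\psi(s),\qquad\|\psi\|_{L^2}\le C\varrho .
\end{equation}
For \(r\ne1\), the two exponentials are linearly independent. Hence there are \(\phi_1,\phi_2\in C_c^1(0,\ell)\) biorthogonal to them. Multiply \eqref{eq:udot} by \(\phi_1\) or \(\phi_2\) and integrate by parts. This gives \(|v(0)|+|w(0)|\le C\varrho\). Thus \(v\) and \(w\) are uniformly \(O(\varrho)\), and \(\dot u,\dot v,\dot w\) are \(O(\varrho)\) in \(L^2\). The \(L^2\) bounds on \(u\) and \(\dot u\) give \(\max|u|\le C\varrho\). For \(r=1\), one test function gives \(|v(0)-w(0)|\le C\varrho\), and the same steps apply to \((u,v-w)\).
\end{proof}

We can now show that a node with bounded gain cannot hide its disagreement between visits of the resource.

\begin{lemma}\label{lem:key}
For all \(\ell,\theta,\varepsilon>0\) there are \(C_\varepsilon\) and \(t_\varepsilon\) such that every \(\theta\)-supplied interval \(J\subset[t_\varepsilon,\infty)\) of length \(\ell\) satisfies
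\begin{equation}\label{eq:key}
\int_JH\le\varepsilon\int_JQ+C_\varepsilon\int_JW .
\end{equation}
\end{lemma}

\begin{proof}
As \(\varepsilon\) is arbitrary, it suffices to bound \(\int_J\eta_i^2\) by the right side of \eqref{eq:key} for one fixed \(i\in U\setminus Z\). Suppose that this fails. Then there are \(\theta\)-supplied intervals \(J_m=[t_m,t_m+\ell]\), with \(t_m\to\infty\), such that
\begin{equation}\label{eq:contra}
\int_{J_m}\eta_i^2>\varepsilon\rho_m^2+m\int_{J_m}p_i\eta_i^2,
\qquad \rho_m=\Bigl(\int_{J_m}Q\Bigr)^{1/2}.
\end{equation}
The numbers \(\rho_m\) are positive because \(Q\ge\eta_i^2\). They are bounded by \eqref{eq:growth} and Lemma~\ref{lem:bounded}. We reach a contradiction in four steps.

First, we rescale. For \(s\in[0,\ell]\), set
\[
Y_0^m(s)=X_i(t_m+s),\qquad
Y_j^m(s)=\frac{(X_j-X_i)(t_m+s)}{\rho_m}\quad(j\in U),
\]
and \(h_j^m(s)=\eta_j(t_m+s)/\rho_m\) for \(j\in\cV\). Assume for now that \(r\neq1\). The gains in \(U\) are bounded and \(\|\eta\|_{L^2(J_m)}\le\rho_m\). By Lemmas~\ref{lem:bounded} and \ref{lem:recover}, the functions \(Y_0^m\) and \(Y_j^m\) are therefore bounded in \(H^1(0,\ell)\). Along a subsequence they converge uniformly to limits \(Y_0\) and \(Y_j\), and \(\rho_m\to\rho\ge0\).

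Second, we eliminate the nodes with diverging gains. For \(j\notin U\),
\[
\|h_j^m\|_{L^2}^2\le\frac1{1+d_j(t_m)}\longrightarrow0 .
\]
Let \(Y^x\in\mathbb R^U\) collect the first components of the \(Y_j\), \(j\in U\). Apply \eqref{eq:kron} to \((x-x_i\one)/\rho_m\). For \(j\in U\) we obtain
\begin{equation}\label{eq:hlimit}
h_j^m\longrightarrow h_j:=\frac{(L_UY^x)_j}{k_j}\qquad\text{in }L^2(0,\ell).
\end{equation}

Third, we identify the limiting equation. For \(j\in U\), the coefficient \(\sigma k_j+d_j(t_m+s)\) converges uniformly to the constant \(\gamma_j=\sigma k_j+d_j(\infty)\). The map
\[
\Phi(X,Y,\rho)=\int_0^1DF(X+\tau\rho Y)\,Y\,d\tau
\]
is polynomial, and it equals \([F(X+\rho Y)-F(X)]/\rho\) for \(\rho>0\). Passing to the limit in the integral form of \eqref{eq:net} gives
\begin{equation}\label{eq:limit}
\begin{aligned}
\dot Y_0&=F(Y_0)-\rho\gamma_ih_iB,\\
\dot Y_j&=\Phi(Y_0,Y_j,\rho)-(\gamma_jh_j-\gamma_ih_i)B,\qquad j\in U .
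\end{aligned}
\end{equation}
By \eqref{eq:hlimit}, this is a closed autonomous polynomial system. Its solution extends to a real-analytic function on a neighborhood of \([0,\ell]\), and so does \(h_i\).

Finally, \eqref{eq:contra} and \eqref{eq:hlimit} give \(\int_0^\ell h_i^2\ge\varepsilon\). Thus \(h_i\) has finitely many zeros in \([0,\ell]\), and there is \(h_*>0\) such that the set \(\{|h_i|<h_*\}\) has measure at most \(\theta/2\). Since \(0\le p_i\le1\) and \(J_m\) is \(\theta\)-supplied,
\[
\int_0^\ell p_i(t_m+s)\,h_i(s)^2\,ds\ge\tfrac12\theta h_*^2\qquad\text{for all }m .
\]
On the other hand, \eqref{eq:contra} and \(Q\ge\eta_i^2\) give \(\int_0^\ell p_i(t_m+s)h_i^m(s)^2ds\le1/m\). The left side above is therefore at most \(2/m+2\|h_i^m-h_i\|_{L^2}^2\), which tends to zero. This is the contradiction.

If \(r=1\), the pair \((x_i,y_i-z_i)\) obeys a closed polynomial system with the same coupling, because
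\[
\frac{d}{dt}(y_i-z_i)=c-d_0x_i^2-s_0(x_i+x_0)-(y_i-z_i).
\]
The four steps apply with this pair in place of \(X_i\).
\end{proof}

A random supply leaves infinitely many windows unsupplied, and the disagreement might concentrate around those. The following variant of L\'evy's conditional Borel--Cantelli lemma \cite{williams} excludes this. It needs no upper bound on the weights \(\xi_n\).

\begin{lemma}\label{lem:prob}
Let \((\mathcal G_n)\) be a filtration. For \(n\ge1\), let \(\xi_n\in[0,\infty)\) be \(\mathcal G_n\)-measurable, and let \(\cA_n\in\mathcal G_{n+1}\) satisfy \(\Prob(\cA_n\mid\mathcal G_n)\ge q>0\). Put
\[
\Sigma_n=1+\sum_{m=1}^n\xi_m,\qquad
\varphi_n=\frac1{\Sigma_n}\sum_{m=1}^n\xi_m1_{\cA_m}.
\]
Then the event \(\{\Sigma_n\to\infty\text{ and }\varphi_n\to0\}\) has probability zero.
\end{lemma}

\begin{proof}
Let \(w_n=\xi_n/\Sigma_n\in[0,1)\). Then \(0\le\varphi_n\le1\) and
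\[
\varphi_n-\varphi_{n-1}=w_n(1_{\cA_n}-\varphi_{n-1}).
\]
Fix \(m\). For \(n>m\), let \(\chi_n\) be the indicator of the event that \(\varphi_m,\dots,\varphi_{n-1}\le q/2\). The variables \(\chi_n,w_n,\varphi_{n-1}\) are \(\mathcal G_n\)-measurable. Since \(\chi_n\) is nonincreasing in \(n\), the first sum below telescopes, and
\[
1\ge\Ex\sum_{n=m+1}^M\chi_n(\varphi_n-\varphi_{n-1})\ge\frac q2\,\Ex\sum_{n=m+1}^M\chi_nw_n
\qquad\text{for all }M>m .
\]
Thus, almost surely, \(\sum_n\chi_nw_n<\infty\) for every \(m\). If \(\varphi_n\to0\), then for some \(m\) all the \(\chi_n\) equal \(1\). In that case \(\sum_nw_n<\infty\), so \(\Sigma_n=\prod_{l\le n}(1-w_l)^{-1}\) is bounded.
\end{proof}

\begin{theorem}\label{thm:main}
Consider the network \eqref{eq:net} on a connected undirected graph under the law \eqref{eq:law}, with any initial state and any \(d_i(0)\ge0\). Let \(Z\subseteq\cV\), and let \(\nu\le\mu/2\) be admissible for \(Z\).
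\begin{enumerate}[label=(\alph*)]
\item If the supply is conditionally persistent off \(Z\), then almost surely the network synchronizes, and
\begin{equation}\label{eq:main}
\|e(t)\|=O(e^{-\nu t}),\qquad\int_0^\infty e^{2\nu t}\|\eta\|^2dt<\infty .
\end{equation}
If \(\nu=\mu/2\), then almost surely all gains converge to finite limits.
\item If the supply is persistent in density off \(Z\), then
\[
\limsup_{t\to\infty}\frac1t\ln\|e(t)\|\le-\nu .
\]
In particular, the network synchronizes if \(\nu>0\).
\end{enumerate}
When \(|Z|\le1\), these conclusions hold for every \(\sigma\ge0\) and every \(\nu\in[0,1)\) with \(\nu\le\min\{\mu/2,r\}\).
\end{theorem}

\begin{proof}
Take \(V\), \(K\), and \(c_1\) from Lemma~\ref{lem:energy}.

(a) Take \(T,\theta,q\), and \(\cA_n\) from Theorem~\ref{thm:resource}(c). The set \(U\) depends on the whole future, so we treat all its possible values at once. For each fixed \(S\subseteq\cV\), apply Lemma~\ref{lem:prob} with \(\mathcal G_n=\cF_{nT}\) and
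\[
\xi_n=\int_{I_{n-1}}e^{2\nu t}\sum_{i\in S}\eta_i^2\,dt .
\]
This variable is \(\cF_{nT}\)-measurable because the solution is adapted. Discard the finitely many null sets, fix a path outside them, and choose \(S=U\setminus Z\). Then
\[
\Sigma_n=1+\int_0^{nT}e^{2\nu t}H\,dt .
\]

Multiply \eqref{eq:decay} by \(e^{2\nu t}\) and integrate up to \(nT\). The bounded initial interval on which \eqref{eq:decay} may fail contributes a constant. Then apply \eqref{eq:growth} on \(I_n\). Since \(\Sigma_n\ge1\), we obtain a constant \(C_1\) such that, for all \(n\),
\begin{equation}\label{eq:closure}
\max_{t\in I_n}e^{2\nu t}V(t)+\int_0^{(n+1)T}e^{2\nu t}Q\,dt\le C_1\Sigma_n .
\end{equation}

Let \(\varepsilon>0\). If \(\cA_m\) occurs, then \(J=I_{m-1}\cup I_m\) is \(\theta\)-supplied. For all large such \(m\), Lemma~\ref{lem:key} with \(\ell=2T\) gives
\[
\xi_m\le e^{2\nu mT}\int_JH\le e^{2\nu T}\int_Je^{2\nu t}(\varepsilon Q+C_\varepsilon W)\,dt .
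\]
Almost every time lies in at most two of these intervals. Summing, and using \eqref{eq:closure}, \eqref{eq:W}, and \(2\nu\le\mu\), we find
\[
\sum_{m=1}^n\xi_m1_{\cA_m}\le2\varepsilon e^{2\nu T}C_1\Sigma_n+C'_\varepsilon ,
\]
where \(C'_\varepsilon\) does not depend on \(n\) and \(C_1\) does not depend on \(\varepsilon\). If \(\Sigma_n\to\infty\), it follows that \(\varphi_n\to0\), and we have discarded this event. Hence \(\Sigma_n\) is bounded, and \eqref{eq:closure} gives \eqref{eq:main}.

For \(\nu>0\), this proves synchronization. If \(\nu=0\), then some \(\nu'>0\) is also admissible, by continuity of \(\Lambda(\cdot)\). The energy \(\tilde V\) associated with \(\nu'\) satisfies \(\dot{\tilde V}+2\nu'\tilde V\le C\|\eta\|^2\) for large \(t\), by \eqref{eq:decay}. The right side is integrable, so \(\tilde V\to0\). Finally, if \(\nu=\mu/2\), then
\[
d_i(\infty)\le d_i(0)+\delta_i\int_0^\infty e^{\mu t}\eta_i^2\,dt<\infty\qquad\text{for every }i.
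\]

(b) Let \(\varepsilon>0\), take \(T,\theta\) from Definition~\ref{def:persistent}, and put \(v_n=e^{2\nu nT}V(nT)\). By \eqref{eq:growth},
\begin{equation}\label{eq:badstep}
1+v_{n+1}\le e^{(K+2\nu)T}(1+v_n)\qquad\text{for all }n .
\end{equation}
Now let \(\varepsilon'>0\), let \(I_n\) be \(\theta\)-supplied, and let \(n\) be large. By \eqref{eq:decay}, Lemma~\ref{lem:key}, and \eqref{eq:growth},
\[
v_{n+1}\le v_n+Ke^{2\nu(n+1)T}\int_{I_n}(\varepsilon'Q+C_{\varepsilon'}W)
\le\Bigl(1+\frac{\varepsilon'K}{c_1}e^{(K+2\nu)T}\Bigr)v_n+\omega_n .
\]
Here \(\omega_n=KC_{\varepsilon'}e^{2\nu T}\int_{I_n}e^{\mu t}W\), and \(\sum_n\omega_n<\infty\) by \eqref{eq:W}. Choose \(\varepsilon'\) so that the factor in parentheses is at most \(e^{\varepsilon T}\). Then
\begin{equation}\label{eq:goodstep}
1+v_{n+1}\le e^{\varepsilon T+\omega_n}(1+v_n).
\end{equation}
The indices at which \eqref{eq:goodstep} is unavailable have upper density at most \(\varepsilon\), and at those we use \eqref{eq:badstep}. Taking logarithms, and applying \eqref{eq:growth} between grid points, we get
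\[
\limsup_{t\to\infty}\frac1t\ln\bigl(e^{2\nu t}V(t)\bigr)\le\varepsilon(1+K+2\nu).
\]
Since \(K\) does not depend on \(\varepsilon\), the claim follows.
\end{proof}

With \(p\equiv p^*\), \(Z=\emptyset\), and \(\nu=\min\{1/4,r,\mu/2\}\), part (a) gives the synchronization theorem of Ref.~\onlinecite{source}. For that frozen field and \(\mu\le\min\{2r,1/2\}\), bounded gains can also be read off from the Lyapunov estimate there.

We now turn to \(\mu>2r\). Define the total gain and the window-averaged voltage dispersion by
\[
g(t)=1+\sum_id_i(t),\qquad
\bar E(t)=\Bigl(\frac1N\int_t^{t+1}\|e_x(s)\|^2ds\Bigr)^{1/2}.
\]

\begin{theorem}\label{thm:threshold}
Let \(r<1\) and \(\mu>2r\). There is a nonempty open set \(\cO\) of states \((X,d)\), independent of the supply, with the following properties.
\begin{enumerate}[label=(\alph*)]
\item Let \(|Z|\le1\) and let the solution start in \(\cO\). If the supply is persistent in density off \(Z\), then \(g(t)\to\infty\). The same holds almost surely if it is conditionally persistent off \(Z\).
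\item Fix a supply with \(\liminf_{t\to\infty}p_i(t)>0\) for every \(i\). Then every solution satisfies
\begin{equation}\label{eq:exact}
\|e(t)\|\le Ce^{-rt},\qquad
g(t)\le Ce^{(\mu-2r)t/3},\qquad
\bar E(t)\le Ce^{-(\mu+r)t/3}.
\end{equation}
If the solution enters \(\cO\), all three inequalities also hold in reverse for large \(t\), with other positive constants.
\item Fix a supply with \(\inf_{t\ge0}p_i(t)>0\) for every \(i\), and fix any initial gains \(d_i(0)\ge0\). Then the solution enters \(\cO\) for a nonempty open set of initial states \(X(0)\).
\end{enumerate}
\end{theorem}

\begin{proof}
Fix \(\nu\) with \(r<\nu<\min\{1,(\mu+r)/3\}\). Note that \(\nu<\mu/2\). Take \(\Lambda>\Lambda(\nu)\) and the corresponding \(V_1,V_2\) from Lemma~\ref{lem:energy}, and put \(\Psi=V_2-V_1\). We have
\[
\sum_ik_id_i\eta_i^2\ge\frac{\lambda_2(L)\min_id_i}{\max_ik_i}\|x\|_L^2,
\qquad
2(\nu-r)V_2+2x^\top Lz\ge-\frac{rs_0}{\nu-r}\|x\|_L^2 .
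\]
Subtracting \eqref{eq:V1} from \eqref{eq:V2} therefore gives \(\dot\Psi+2\nu\Psi\ge0\) whenever
\[
\min_id_i\ge d_*:=\frac{\max_ik_i}{\lambda_2(L)}\Bigl(\Lambda+\frac{rs_0}{\nu-r}\Bigr).
\]
Let \(\cO=\{\Psi>0,\ \min_id_i>d_*\}\). This set is open, nonempty, and forward invariant. Since \(V_2\ge\Psi\), a solution in \(\cO\) satisfies
\begin{equation}\label{eq:lower}
\|e_z(t)\|\ge C^{-1}e^{-\nu t}.
\end{equation}

(a) Suppose that all gains are bounded. Since \(\sum_ik_i\eta_i=0\) and \(|Z|\le1\), we then have \(Q\le CH\). For some \(T,\theta>0\), there are arbitrarily late \(\theta\)-supplied intervals \(J=[t,t+T]\), by Definition~\ref{def:persistent} or Theorem~\ref{thm:resource}(c). On these, Lemma~\ref{lem:key} with small \(\varepsilon\) and \eqref{eq:W} give
\[
\int_JQ\le C\int_JW\le Ce^{-\mu t}.
\]
Lemma~\ref{lem:recover} then gives \(\|e(t)\|\le Ce^{-\mu t/2}\) at arbitrarily large times. This contradicts \eqref{eq:lower}.

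(b) The supply satisfies \eqref{eq:cond} with \(Z=\emptyset\) and a large \(T_0\). Theorem~\ref{thm:main}(a), applied with the exponent \(r\), gives the first bound in \eqref{eq:exact}. The lower bound on the supply gives
\begin{equation}\label{eq:charge}
\int_0^te^{\mu s}\|\eta\|^2ds\le Cg(t).
\end{equation}
By the voltage equation, Lemma~\ref{lem:bounded}, and \(L\one=0\),
\[
\frac12\frac d{dt}\bigl(e^{\mu t}\|x\|_L^2\bigr)+e^{\mu t}\sum_id_i\eta_i^2\le Ce^{\mu t}\|\eta\|\,\|e\| .
\]
Moreover, \(e^{\mu t}d_i\eta_i^2\ge d_i\dot d_i/\delta_i\), because \(p_i\le1\). Integrate, and use the Cauchy--Schwarz inequality together with \eqref{eq:charge}:
\[
g(t)^2\le C+C\int_0^te^{(\mu-r)s}\|\eta\|\,ds\le Cg(t)^{1/2}e^{(\mu-2r)t/2}.
\]
This is the second bound. The third follows from
\begin{equation}\label{eq:Ebar}
\bar E(t)^2\le Ce^{-\mu t}g(t+1),
\end{equation}
which is a consequence of \eqref{eq:charge}.

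For the reverse bounds, note that \(\frac d{dt}(e^{rt}e_z)=rs_0e^{rt}e_x\) and \((\mu+r)/3>r\). The bound on \(\bar E\) thus gives a vector \(\zeta\) with
\[
e_z(t)=\zeta e^{-rt}+O\bigl(e^{-(\mu+r)t/3}\bigr).
\]
If the solution enters \(\cO\), then \eqref{eq:lower} forces \(\zeta\ne0\). For large \(t\), Lemma~\ref{lem:recover} and \eqref{eq:Ebar} now give
\[
e^{-rt}\le C\|e(t)\|\le Cg(t+1)\bar E(t)\le Cg(t+1)^{3/2}e^{-\mu t/2}.
\]
This contains the reverse bounds for \(\|e\|\) and \(g\). Inserting the upper bound for \(g\) in the third expression gives the reverse bound for \(\bar E\).

(c) No row of \(L\) is zero, so there is \(\hat x\) with \((L\hat x)_i\ne0\) for all \(i\). Choose \(\varepsilon>0\) such that no entry of \(Lv\) vanishes on the cube \(\|v-\hat x\|_\infty\le\varepsilon\). For \(M\ge1\), start from
\[
x_i(0)=M\hat x_i,\qquad y_i(0)=0,\qquad z_i(0)=-aM^3\hat x_i^3 .
\]
Let \(0<\tau\le1\). As long as \(t\le\tau\) and \(x/M\) has stayed in the cube,
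\[
|y_i|\le CM^2,\qquad z_i=e^{-rt}z_i(0)+O(M),\qquad d_i\le d_i(0)+C\tau M^2,
\]
with constants independent of \(M\) and \(\tau\). Consequently,
\[
\dot x_i=-a\bigl(x_i^3-M^3\hat x_i^3\bigr)+O(\tau M^3+M^2).
\]
On a face \(x_i/M=\hat x_i\pm\varepsilon\), the first term points inward and has size at least \(a\varepsilon^3M^3/4\). Fix \(\tau\) small. For all large \(M\), the vector \(x/M\) then stays in the cube up to time \(\tau\). Hence every \(d_i(\tau)\) is at least a positive multiple of \(M^2\), and \(V_1(\tau)=O(M^4)\). Since \(\hat x\) is not constant, \(V_2(\tau)\) is at least a positive multiple of \(M^6\). The state at time \(\tau\) therefore lies in \(\cO\) for large \(M\). By continuous dependence, the same is true for all nearby \(X(0)\).
\end{proof}

\section{Examples and Results}\label{sec:examples}

All statements in this section follow from the theorems above. No simulations are used.

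\subsection{Slow and Indivisible Resources}

\begin{corollary}\label{cor:walker}
Let both layers be connected and undirected, and let the supply be any transport process, for example a single walker moving by \eqref{eq:bias}. For all \(\sigma,\mu\ge0\), every step duration \(\Delta t_R\), and all initial data, the network synchronizes almost surely. If \(r<1\), then almost surely \(\|e(t)\|=O(e^{-\min\{\mu/2,r\}t})\), and the gains are almost surely bounded for all initial data if and only if \(\mu\le2r\).
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:resource}(a), the supply is conditionally persistent off \(Z=\emptyset\). Apply Theorems~\ref{thm:main}(a) and \ref{thm:threshold}(a).
\end{proof}

With one walker, \(N-1\) of the gains are frozen at every instant. Nevertheless, the guaranteed exponent is the same as for the stationary field. The bias \(\alpha\), the number of walkers, and the speed of transport affect only the constant in the bound. The transport layer may be bipartite, in which case even the distribution of the walker need not converge.

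\subsection{Nodes without Resource}

\begin{corollary}\label{cor:iff}
Let \(G\) be connected and undirected. Let the supply be a transport process or a stationary ergodic sequence, and let \(Z\) be the set in Theorem~\ref{thm:resource}(a) or (b), respectively. The network synchronizes almost surely for all HR parameters with \(a,d_0,r,s_0>0\), all \(\sigma,\mu,\delta_i>0\), and all initial data if and only if \(|Z|\le1\).
\end{corollary}

\begin{proof}
Sufficiency follows from Theorems~\ref{thm:resource} and \ref{thm:main}. For necessity, let \(i\ne j\) belong to \(Z\). Then \(p_i=p_j=0\) at all times, almost surely. Take
\[
a=c=1,\quad b=3,\quad d_0=5,\quad x_0=1.6,\quad s_0=\tfrac34,\quad I_{\rm ext}=0.2,
\]
and any \(r>0\). The equilibrium voltages of an isolated neuron solve \(x(x+\frac12)(x+\frac32)=0\). At \(x=0\) and \(x=-\frac32\), the characteristic polynomials are
\[
(\lambda+1)\bigl(\lambda^2+r\lambda+\tfrac34r\bigr),\qquad
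\lambda^3+\bigl(\tfrac{67}4+r\bigr)\lambda^2+\bigl(\tfrac34+\tfrac{35}2r\bigr)\lambda+\tfrac32r .
\]
Both satisfy the Routh--Hurwitz criterion. The two equilibria thus have disjoint closed ellipsoidal neighborhoods on whose boundaries \(F\) points strictly inward. Start neurons \(i\) and \(j\) at these equilibria, with \(d_i(0)=d_j(0)=0\). Their gains remain zero. By Lemma~\ref{lem:bounded}, their coupling terms are at most \(C\sigma\), with \(C\) independent of \(\sigma\), of the supply, and of the other gains. For small \(\sigma>0\), each neuron stays in its own ellipsoid, and the network does not synchronize.
\end{proof}

For \(|Z|\ge2\), Theorem~\ref{thm:main} still applies when \(\sigma\lambda_2(L_Z)>\Lambda(\nu)\). The case \(Z=\cV\) is a threshold for fixed diffusive coupling, of the type known from Refs.~\onlinecite{steur,plotnikov}. For smaller \(Z\), the other nodes enter the condition only through the Kron reduction. If \(Z=\{i,j\}\), then \(\lambda_2(L_Z)=2/R_{ij}\), where \(R_{ij}\) is the effective resistance between the two nodes in \(G\) \cite{dorfler}. The criterion therefore tolerates a shortage more easily at well-connected nodes than at peripheral ones.

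\subsection{The Chaotic Bursting Parameters}

The simulations of Ref.~\onlinecite{source} use \(a=1\), \(b=3\), \(d_0=5\), \(r=0.006\), and \(\mu=0.35\). For these values, \(\Lambda(\nu)=3+\nu\) whenever \(\nu\le1/6\). The exponent \(r\) is thus admissible for any set of at least two nodes with \(\sigma\lambda_2(L_Z)>3.006\).

The Markov update in those simulations is irreducible and aperiodic, so the supply converges to a positive field. Theorem~\ref{thm:threshold}(b) applies to the full two-layer system, without a quasi-steady approximation. It gives the decay exponent \((\mu+r)/3\approx0.119\) for \(\bar E\), about twenty times the exponent \(0.006\) that follows from the earlier estimate.

The same parameters lie far above the threshold \(2r=0.012\). By Theorem~\ref{thm:threshold}(b) and (c), with the stationary field and \(d_i(0)=0\), the total gain grows with exponent \((\mu-2r)/3\approx0.113\) on an open set of initial states. The states constructed in the proof have large amplitude, and we make no claim about the particular trajectories simulated in Ref.~\onlinecite{source}. The choice \(\mu=2r\) retains the bound \(O(e^{-rt})\) on the full error and keeps every gain finite.

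\section{Conclusion}\label{sec:conclusion}

On a connected undirected graph, resource-weighted adaptive feedback synchronizes HR neurons without a fast, stationary, or everywhere positive resource field. For transport processes and stationary ergodic supplies, synchronization for all parameters with \(\sigma,\mu>0\) holds exactly when at most one node is never supplied. For transport on a connected layer and \(r<1\), the gains are bounded for all initial data exactly when \(\mu\le2r\).

The results have limits. The constants in Lemma~\ref{lem:key} come from compactness, so they do not bound the length of the transient. The spectral condition for larger unsupplied sets is only shown to be sufficient. The exact exponents in Theorem~\ref{thm:threshold}(b) are proved only for supplies that stay away from zero. Finally, as in Ref.~\onlinecite{source}, the resource is needed to raise a gain but not to apply it. A model in which the feedback itself switches off between visits would require a different analysis.

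\end{document}
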